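# The price of bandwidth selection for the latency in mixture cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric latency estimation is considered when the smoothness of the incidence, the latency and the censoring distribution is unknown, and the probability of being susceptible may tend to zero. The censoring is assumed to be at least as smooth in the covariates as the incidence. For any number of covariates, a necessary and sufficient condition is obtained for a family of convergence exponents to be attainable by a single data-driven estimator. It shows that unknown smoothness can cost a power of the sample size, whatever the selection method. A bandwidth selector that attains every feasible family is constructed. When incidence and censoring are rough, optimal local adaptation to the latency requires knowing the smoothness of one of them, and which one depends on how rare the susceptible subjects are.

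## 1 Introduction

Mixture cure models, which go back to Boag (1949), describe a population in which some subjects never experience the event under study. Covariates act separately on the probability of cure (the incidence) and on the survival function of the susceptible subjects (the latency). Amico and Van Keilegom (2018) review the field.

The fully nonparametric theory is built on the estimator of Beran (1981). Xu and Peng (2014) and López-Cheda et al. (2017a) used it for the incidence. López-Cheda, Jácome and Cao (2017b), the starting point of this work, analyzed the resulting latency estimator for one covariate and twice differentiable model components. Later work includes Patilea and Van Keilegom (2020), for a parametric incidence, and Musta and Patilea (2026), for streaming data.

López-Cheda et al. (2017b) choose the bandwidth by a bootstrap, which they assess by simulation. It resamples the censoring times as if they did not depend on the covariate, and their study omits the covariate values at which almost everybody is cured. This raises the question of how well any selector can do when the censoring depends on the covariates and susceptible subjects may be rare. In ordinary regression, unknown smoothness costs a logarithmic factor at a point (Lepski 1990). The cost is also at most logarithmic for the averaged functionals studied by Liu et al. (2021).

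We show that for the latency the cost can be a power of $n$, and we determine it. An oscillation of the cure probability that is aligned with an oscillation of the censoring imitates a covariate effect on the latency. Unless one of the two oscillations can be detected, a selector cannot tell whether it should use a narrow window or correct for the oscillations in a wide one. Theorem 2, the main result, describes all the families of exponents that one estimator can attain. To our knowledge no such description, nor any lower bound for bandwidth selection, was available for cure models.

The closest results concern heterogeneous treatment effects with known smoothness. When susceptible subjects are not rare, the benchmark exponent in Theorem 1 has the form found by Kennedy et al. (2024); see also Hou and Li (2026). The tools we borrow are the following.

- Second-order statistics with projection kernels, and priors with aligned oscillations, are due to Robins et al. (2008, 2009). The priors of Kennedy et al. (2024) already have a flat target under one hypothesis and a flat nuisance function under the other.
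- We compare mixtures through a random graph on the design, as do Shen et al. (2020) and Aronow and Lopatto (2026).
- Cai and Low (2005) showed that adaptation for linear functionals is governed by comparisons between pairs of classes.
- The selector uses levelwise quadratic tests (Spokoiny 1996), Lepski's comparisons and a median device (Hsu and Sabato 2016).

Section 2 contains the estimator, the assumptions and the theorems. The selector is described in Section 3, and two examples are worked out in Section 4. All proofs are in the Appendix.

## 2 Main results

### 2.1 Notation and nonparametric estimators

Let $X\in[0,1]^d$ have density $m$. The event time is $Y$, with $Y=\infty$ for a cured subject, and $p(x)=P(Y<\infty\mid X=x)$. The model is
$$P(Y>t\mid X=x)=1-p(x)+p(x)S_0(t|x).$$
Write $F_0=1-S_0$ and let $f_0$ be its density. The censoring time $C$ has conditional survival function $\bar G$ and density $g$. We observe $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=1\{Y\le C\}$.

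The order of magnitude of $p$ is
$$\pi=n^{-\kappa},\qquad 0\le\kappa<1.$$
The usual setting is $\kappa=0$. We fix $x_0\in(0,1)^d$, scale time so that susceptible subjects fail by time 1, and use the criterion
$$MISE(\hat S_0)=E\int_0^1\{\hat S_0(t)-S_0(t|x_0)\}^2dt .$$

The estimator rests on an identity that eliminates $p$. For a candidate $F(t|x)$ with $F(0|x)=0$, put
$$N(t)=\delta\,1\{T\le t\},\qquad Z_F(t)=F(T\wedge t|X)+N(t)F(T|X).$$
Under conditionally independent censoring,
$$V_F(t,x):=m(x)E\{Z_F(t)\mid X=x\}=m\int_0^t\bar G\,\{(1-pF_0)\,dF+pF\,dF_0\}.\tag{1}$$
With $V(t,x)=m\int_0^t\bar G\,dF_0$, this gives
$$V_{F_0}=V,\qquad m(x)E\{N(t)\mid X=x\}=p(x)V(t,x).\tag{2}$$
Hence $N_i(t)Z_{F_0,j}(1)-N_i(1)Z_{F_0,j}(t)$ has mean zero for two subjects $i,j$ with equal covariates.

We use two bandwidths: $h$ for the latency and $r_l=h2^{-l}$ for pairing subjects. Let $Q$ be the cube of side $h$ centered at $x_0$. Let $U(x)$ be the vector of monomials in $(x-x_0)/h$ of degree less than $\beta$, with first entry 1. The candidates are
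$$F_\xi(t|x)=U(x)^\top\int_0^t\xi(s)\,ds,\qquad \xi\in\Xi .$$
Here $\Xi$ is the set of vector functions with entries bounded by a constant $L$ and $\int_0^1\xi=(1,0,\dots,0)^\top$. We write $Z_\xi$ and $V_\xi$ when $F=F_\xi$.

Divide $Q$ into cubes of side $r_l$. Let $\Pi_l$ be the orthogonal projection of $L^2(Q)$ onto the functions that are polynomials of degree at most $q$ on each cube. Let $K_l$ be its kernel, set to zero outside $Q\times Q$. The fixed integer $q$ exceeds every value of $\beta+\gamma$ under consideration, with $\gamma$ as in (A3) below. For disjoint subsamples $I_1,I_2$ with sizes of order $n$, define
$$\mathbb U_K(W,W')=\frac1{|I_1||I_2|h^d}\sum_{i\in I_1}\sum_{j\in I_2}K(X_i,X_j)\,W_iW_j',\tag{3}$$
$$\hat\Psi_l(\xi)(t)=\pi^{-1}\big[\mathbb U_{K_l}\{U(X)N(t),Z_\xi(1)\}-\mathbb U_{K_l}\{U(X)N(1),Z_\xi(t)\}\big].$$

Let $\hat\xi$ be the minimizer of least norm of $\int_0^1|\hat\Psi_l(\xi)|^2dt$ over $\Xi$. This is a convex problem. The estimator $\hat S_{0,h,l}$ is the $L^2[0,1]$ projection of $1-F_{\hat\xi}(\cdot|x_0)$ onto the nonincreasing functions with values in $[0,1]$. Extended by zero for $t\ge1$, it is a proper survival function.

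### 2.2 Theoretical results

For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^d$. It is the maximum of the sup norms of the derivatives of order less than $s$ and of the Hölder constants of the highest of these. Let $\|\cdot\|_0$ be the sup norm.

Fix $L\ge10$. For $\theta=(\alpha,\beta,\gamma)$ with $\beta,\gamma>0$ and $0\le\alpha\le\gamma$, the class $\mathcal P(\theta)$ consists of the laws that satisfy:

**(A1)** $Y$ and $C$ are independent given $X$, and $F_0(1|x)=1$.

**(A2)** $m\ge1/L$, $\ \bar G(1|x)\ge1/L$, and $\pi/L\le p\le1-1/L$.

**(A3)** $\|p/\pi\|_\alpha$, $\ \sup_{t\le1}\|f_0(t|\cdot)\|_\beta$, $\ \sup_{t\le1}\|g(t|\cdot)\|_\gamma$ and $\|m\|_\gamma$ are at most $L$.

Assumptions (A1) and (A2) contain the usual condition of sufficient follow-up. With $\alpha=0$ the incidence need not be continuous. The constants $\kappa$ and $L$ and the time horizon are taken as known.

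We first give the benchmark for known smoothness. Let
$$e^*(\theta)=\min\left\{\frac{1-\kappa}{2+d/\beta},\ \frac{2-\kappa}{2+d/\beta+d/(\alpha+\gamma)}\right\}.$$
The first term is the regression exponent for $n\pi$ observations. The second is strictly smaller exactly when
$$\alpha+\gamma<(1-\kappa)\frac{d\beta}{2\beta+d}.\tag{4}$$

**Theorem 1.** *For all sufficiently small $h$ and all $l\ge0$, uniformly over $\mathcal P(\theta)$,*
$$MISE(\hat S_{0,h,l})=O\left(h^{2\beta}+r_l^{2(\alpha+\gamma)}+\frac1{n\pi h^d}+\frac1{n^2\pi h^dr_l^d}\right).\tag{5}$$
*The minimax MISE over $\mathcal P(\theta)$ is of exact order $n^{-2e^*(\theta)}$.*

Now let $\theta$ be an unknown element of a compact parameter set $\Theta$. A function $e:\Theta\to(0,\infty)$ is called *attainable* if one sequence of estimators satisfies
$$\sup_{\mathcal P(\theta)}MISE\le n^{-2e(\theta)+o(1)}\qquad\text{uniformly in }\theta\in\Theta .$$

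Take $\theta_i=(\alpha_i,\beta_i,\gamma_i)$, $i=1,2$, with $\beta_2\le\beta_1$. For $e,u>0$ put
$$\nu=2-de/\beta_2-du,$$
$$A=\max\{\alpha_1u,\ \min(\alpha_2u,\ \nu/4-\kappa/2)\},\qquad B=\max\{\gamma_1u,\ \min(\gamma_2u,\ \nu/4)\},$$
and define
$$\Gamma(\theta_1,\theta_2)=\inf\{e>0:\ \nu<\kappa+2e\ \text{ and }\ A+B<e\ \text{ for some }u>0\}.\tag{6}$$
Since $\nu$, $A$ and $B$ are continuous and nonincreasing in $e$, the set in (6) is the open half-line $(\Gamma,\infty)$.

These quantities have a direct meaning. A window of side $n^{-e/\beta_2}$ contains about $n^\nu$ pairs of subjects within distance $n^{-u}$. At that distance, $n^{-A}$ is the largest relative oscillation of $p$ that $\theta_1$ allows and that either is allowed by $\theta_2$ or cannot be detected. The same holds for $n^{-B}$ and the censoring. Their product is the covariate effect that the oscillations can imitate.

**Theorem 2.** *A function $e$ is attainable on $\Theta$ if and only if $e(\theta)\le e^*(\theta)$ for all $\theta\in\Theta$ and*
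$$\min\{e(\theta_1),e(\theta_2)\}\le\Gamma(\theta_1,\theta_2)\qquad\text{for all }\theta_1,\theta_2\in\Theta\text{ with }\beta_2\le\beta_1.\tag{7}$$

The necessity applies to all estimators. It holds even when $X$ is known to be uniform, and its proof does not use $\alpha\le\gamma$. The sufficiency does use that inequality, and we leave the case $\alpha>\gamma$ open.

The next result says when nothing is lost in the exponent.

**Corollary 3.**

*(a) The function $e^*$ is attainable if $\beta$ is constant on $\Theta$, or if (4) fails throughout $\Theta$.*

*(b) Let $\theta_0=(\alpha,\beta,\gamma)$ satisfy (4) and $\alpha<\gamma$. Then $e^*$ is attainable on no neighborhood of $\theta_0$. More precisely, put*
$$\kappa_0=\frac{4(\gamma-\alpha)}{d+(\alpha+\gamma)(2+d/\beta)+2(\gamma-\alpha)}.$$
*In a sufficiently small closed ball around $\theta_0$, let $\Theta^\alpha$ and $\Theta^\gamma$ be the slices through $\theta_0$ on which $\alpha$, respectively $\gamma$, is fixed. If $\kappa<\kappa_0$, then $e^*$ is attainable on $\Theta^\gamma$ but not on $\Theta^\alpha$. If $\kappa>\kappa_0$, it is attainable on $\Theta^\alpha$ but not on $\Theta^\gamma$.*

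*(c) If $\kappa=0$ and $\alpha_1=\alpha_2=\alpha$, then*
$$\Gamma(\theta_1,\theta_2)=\frac2{2+d/\beta_2+d/(\alpha+\gamma_1)}.$$

With a symmetric kernel and any deterministic bandwidths, both the one-bandwidth and the two-bandwidth estimators of López-Cheda et al. (2017b) use $X_i$ only through $|X_i-x_0|$. The following bound explains why a different estimator is needed here.

**Proposition 4.** *Let $d=1$ and $x_0=1/2$. Every estimator based on $(|X_i-x_0|,T_i,\delta_i)$, $i\le n$, has maximal MISE over $\mathcal P(\theta)$ at least of order*
$$(n\pi)^{-2(\alpha+\gamma)/\{2(\alpha+\gamma)+1\}}.$$
*This is polynomially larger than the minimax MISE whenever $\alpha+\gamma<\beta$.*

## 3 Bandwidth selection

Given $\beta$ and a target exponent $e>0$, set
$$\varepsilon=n^{-e},\qquad h=\varepsilon^{1/\beta},\qquad M_l=n^2h^dr_l^d,\qquad \ell=\min\{l\ge0:M_l\pi\varepsilon^2<1\}.\tag{8}$$
Write $\hat S^{\beta,e}=\hat S_{0,h,\ell}$. The proof of Theorem 1 shows that its MISE is $O(\varepsilon^2)$ on $\mathcal P(\alpha,\beta,\gamma)$ whenever $e\le e^*(\alpha,\beta,\gamma)$.

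### 3.1 A selector for unknown smoothness

Let $\Theta$ be finite and let $e(\cdot)$ satisfy the conditions of Theorem 2. The Appendix reduces compact sets to this case. Fix a small $\eta>0$ and put $\omega=n^\eta$. Let $\lambda$ be Lebesgue measure on $[0,1]$ plus a unit mass at 1.

Steps 1–3 are carried out for every pair $\theta_1,\theta_2\in\Theta$, possibly equal, labeled so that $\beta_2\le\beta_1$. They use $e=\min\{e(\theta_1),e(\theta_2)\}$.

1. On one half of the data compute $\hat S^{\beta_1,e}$ and $\hat S^{\beta_2,e}$. Below, $h,\ell,U,K_l,M_l$ and $\hat\xi$ refer to the second of these. Let $\ell'$ be the first $l\ge\ell$ with $r_l^{\gamma_1}\le\varepsilon$.

2. On the other half compute, for $\ell\le l<\ell'$,
$$J_l^p=\pi^{-2}\int\mathbb U_{K_{l+1}-K_l}\{U^\top N(t),UN(t)\}\,d\lambda(t),$$
$$J_l^G=\int\mathbb U_{K_{l+1}-K_l}\{Z_{\hat\xi}(t),Z_{\hat\xi}(t)\}\,d\lambda(t).$$

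3. The estimator of the pair is $\hat S^{\beta_2,e}$ if, for all these $l$,
$$J_l^p\le\omega^3\big(r_l^{2\alpha_2}+\pi^{-1}M_l^{-1/2}+\varepsilon^2\big),\qquad J_l^G\le\omega^3\big(r_l^{2\gamma_2}+M_l^{-1/2}+\varepsilon^2\big).\tag{9}$$
Otherwise it is $\hat S^{\beta_1,e}$.

4. Number the elements of $\Theta$ so that their exponents satisfy $e_1\le e_2\le\cdots$. Let $\hat S_{ij}$ be the estimator of the pair $i\le j$. Select $\hat S_{jj}$ for the largest $j$ such that
$$\|\hat S_{jj}-\hat S_{ij}\|_{L^2}\le2\omega^4n^{-e_i}\quad\text{for all }i\le j.$$

5. Run Steps 1–4 separately on $\lceil2/\eta\rceil$ disjoint blocks of the sample, of equal size. For each resulting estimate, find the smallest $L^2$ ball centered at it that contains more than half of the estimates. Report the estimate whose ball is smallest.

## 4 Two examples

The following values are computed from the theorems. No simulations are reported, and the selector has not been tuned for finite samples.

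**Model 1.** Let $d=6$ and $\kappa=0$, with $\theta_1=(0,3,1)$ and $\theta_2=(0,2,2)$. The first class has the smoother latency and the second has the smoother censoring. In each, the minimax MISE is of order $n^{-2/5}$. Corollary 3(c) gives $\Gamma=2/11$, so no estimator improves on the exponent of $n^{-4/11}$ in both classes.

This obstruction uses only laws in which either the latency or the censoring does not depend on the covariates. To see it, apply Lemma 7 with $r=n^{-2/11}$, $h=n^{-1/11}$, $a=a'=c$, $b=cr$ and $b'=0$. Thus a selector that is rate optimal under covariate-free censoring, the case for which the bootstrap of López-Cheda et al. (2017b) is designed, must lose a power of $n$ on $\mathcal P(\theta_1)$.

**Model 2.** Let $d=10$ and $\alpha=0$, with $(\beta,\gamma)$ unknown and close to $(4,1)$. At that point, (4) reads $\kappa<11/20$, and $\kappa_0=8/33$. For $\kappa<8/33$, bandwidth selection has a polynomial cost. For $8/33<\kappa<11/20$ it has none, although the roughness of the censoring still affects the rate. Cured subjects then outnumber susceptible ones by enough to reveal every oscillation of the censoring that would mislead the selector.

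## Appendix

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $h$, $l$ or the law, and $C$ for such constants. Let $\langle v,v'\rangle=h^{-d}\int_Qvv'$. The symbol $\|\cdot\|$ denotes the $L^2$ norm with respect to $\lambda$ in $t$ and $h^{-d}dx$ on $Q$, in whichever of these variables occur. Put $D_l=\Pi_{l+1}-\Pi_l$, which is an orthogonal projection. By (2), the mean of $\hat\Psi_l(\xi)$ is
$$\Psi_l(\xi)(t)=\pi^{-1}\big\{\langle UpV(t),\Pi_lV_\xi(1)\rangle-\langle UpV(1),\Pi_lV_\xi(t)\rangle\big\}.\tag{10}$$

**Lemma 5.** *Let $K$ be the kernel of an orthogonal projection $\Pi$ of $L^2(Q)$ with rank $O((h/r)^d)$. Let $W,W'$ take values in Hilbert spaces, with $E(|W|^2|X)\le s$ and $E(|W'|^2|X)\le s'$ for $X\in Q$. Let the product in (3) be a bounded bilinear map into a Hilbert space. Put $\mu=mE(W|X=\cdot)$ and $\mu'=mE(W'|X=\cdot)$. Then $\mathbb U_K(W,W')$ has mean $\langle\mu,\Pi\mu'\rangle$, and its variance is at most a constant times*
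$$\frac{ss'}{n^2h^dr^d}+\frac{s\|\Pi\mu'\|^2+s'\|\Pi\mu\|^2}{nh^d}.$$

**Proof of Lemma 5.** The Hoeffding decomposition has three orthogonal random terms. The second moment of the degenerate term is at most $Cn^{-2}h^{-2d}ss'\iint K^2$, and $\iint K^2$ is the rank of $\Pi$. The first linear term is the centered average of $h^{-d}W_i(\Pi\mu')(X_i)$, whose variance is at most $Cs\|\Pi\mu'\|^2/(nh^d)$. The other is symmetric. ∎

In the next lemma the estimator uses the order $\beta$, while the law belongs to $\mathcal P(\alpha,\beta',\gamma)$ for some $\beta'\ge\beta$. Let $U(x)^\top\xi^*(t)$ be the Taylor polynomial of $f_0(t|\cdot)$ at $x_0$ of degree less than $\beta$. Its error on $Q$ is $O(h^\beta)$. Differentiating $\int_0^1f_0(t|x)dt=1$ in $x$ shows that $\xi^*\in\Xi$. For $\xi\in\Xi$ put
$$R(t)=\int_0^t(\xi-\xi^*),\qquad\Delta(\xi)=\|R\|,\qquad\iota=\min(\beta,\gamma,1).$$
Note that $R(0)=R(1)=0$. The $L^2$ error of $\hat S_{0,h,l}$ is at most $\Delta(\hat\xi)$.

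**Lemma 6.** *For sufficiently small $h$, all $l$ and all $\xi\in\Xi$:*

*(i) $\|(\mathrm{Id}-\Pi_l)(UpV)\|\lesssim\pi(r_l^\alpha+h^\beta)$ and $\|(\mathrm{Id}-\Pi_l)V\|\lesssim r_l^\gamma+h^\beta$;*

*(ii) $\|D_l(V_\xi-V)\|\lesssim h^\beta+(\pi+h^\iota)\Delta(\xi)$;*

*(iii) $\Delta(\xi)\lesssim\|\Psi_l(\xi)-\Psi_l(\xi^*)\|$.*

**Proof of Lemma 6.** (i) The function $V^*=m\int_0^t\bar G\,U^\top\xi^*$ differs from $V$ by $O(h^\beta)$ on $Q$. The Taylor polynomial has bounded coefficients in $x-x_0$, so $V^*$ has bounded $\gamma$-norm, uniformly in $t$. Since $\alpha\le\gamma$, $pV^*/\pi$ has bounded $\alpha$-norm. On each cube of side $r_l$, approximate these two functions by their Taylor polynomials, using zero for the second one if $\alpha=0$. After multiplication by $U$ the degrees are still at most $q$. This proves (i).

(ii) Integration by parts in (1) gives
$$(V_\xi-V_{\xi^*})(t,x)=mU^\top\Big[\{\bar G(1-pF_0)\}(t)\,R(t)+\int_0^t\{g(1-pF_0)+2p\bar Gf_0\}R\,ds\Big].\tag{11}$$
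By *freezing* we mean replacing $m,\bar G,g,F_0,f_0$ by their values at $x_0$, while leaving $p$ and $U$ unchanged. Freezing changes (11) by $O(h^\iota\|R\|)$ in norm. The mass of $\lambda$ at 1 causes no difficulty because $R(1)=0$.

In the frozen expression, the terms without $p$ are polynomials in $x$, which $D_l$ annihilates. The terms with $p$ have norm $O(\pi\|R\|)$. Finally, $V_{\xi^*}-V=O(h^\beta)$ by (1) and (2). This proves (ii).

(iii) Since $\Pi_l$ is a contraction and $p\lesssim\pi$, freezing changes $\Psi_l(\xi)-\Psi_l(\xi^*)$ by $O(h^\iota\|R\|)$. It therefore suffices to prove $\|R\|\lesssim\|\psi\|$ for the frozen difference $\psi$. With all frozen functions evaluated at $x_0$, (1) and (10) give
$$\psi(t)=V(t)y(1)-V(1)y(t),\qquad y(t)=\int_0^tm\bar G\{(\Sigma_0-F_0\Sigma_1)\,dR+\Sigma_1R\,dF_0\},$$
where
$$\Sigma_0=\pi^{-1}\langle pU,U^\top\rangle,\qquad\Sigma_1=\pi^{-1}\langle pU,\Pi_l(pU^\top)\rangle .$$
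The eigenvalues of $\Sigma_0$ are bounded away from zero and infinity. Because $\Pi_l$ is an orthogonal projection, $\Sigma_1$ is symmetric and
$$0\preceq\Sigma_1\preceq\pi^{-1}\langle pU,pU^\top\rangle\preceq(1-1/L)\Sigma_0 .$$
Simultaneous diagonalization, by matrices with bounded norms and bounded inverses, reduces the claim to the scalar case $\Sigma_0=1$, $\Sigma_1=z\in[0,1-1/L]$.

In that case put $k=\{m\bar G(1-zF_0)^2\}^{-1}$. Both $k$ and $k'$ are bounded, and $d\{R/(1-zF_0)\}=k\,dy$. Substitute $V(1)\,dy=y(1)\,dV-d\psi$ and use $\psi(0)=0$ to obtain
$$V(1)\frac{R(t)}{1-zF_0(t)}=y(1)\frac{F_0(t)}{1-zF_0(t)}-k(t)\psi(t)+\int_0^tk'\psi .$$
At $t=1$ we have $R(1)=\psi(1)=0$ and $F_0(1)=1$, so $|y(1)|\lesssim\|\psi\|$. Since $V(1)\ge L^{-2}$, the same identity now gives $\|R\|\lesssim\|\psi\|$. ∎

The lower bounds use Le Cam's inequality in the following form (see Tsybakov 2009, Chapter 2). Suppose that under each of two priors the latency at $x_0$ is a fixed function, and that these two functions are at $L^2$ distance $\rho$. If the two mixture laws of the data have squared Hellinger distance $H^2\le1/4$, then every estimator has MISE at least $\rho^2/16$ at some law in the support of one of the priors.

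**Lemma 7.** *Given $\theta_1,\theta_2$, the following holds for all sufficiently small $c>0$, with constants that do not depend on $c$. Suppose that*
$$r\le h\le c,\qquad nr^d\le c,\qquad 0<a\le cr^{\alpha_1},\qquad 0<b\le cr^{\gamma_1},\qquad\varepsilon:=ab\le h^{\beta_2}.$$
*Choose $a'\in\{0,a\}$ and $b'\in\{0,b\}$ with $a'\le cr^{\alpha_2}$ and $b'\le cr^{\gamma_2}$. Then there are priors on $\mathcal P(\theta_1)$ and $\mathcal P(\theta_2)$ as above, with $\rho$ of order $\varepsilon$ and*
$$H^2\lesssim n^2h^dr^d\big(\pi\varepsilon^2+\pi^2a^4\,1\{a'=0\}+b^4\,1\{b'=0\}\big).\tag{12}$$
*Under the first prior the latency does not depend on $x$. If $b'=0$, the censoring does not depend on $x$ under the second.*

**Proof of Lemma 7.** *Construction.* Let $m=1$ and $\bar\pi=\pi/4$. Take a smooth bump $w$ supported in $(-1/2,1/2)^d$ with $w(0)=1$. Take also a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)^2=1$. For independent symmetric signs $\chi_j$, put
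$$\zeta(x)=w\Big(\frac{x-x_0}h\Big)\sum_j\chi_j\,\phi(x/r-j),\qquad v(x)=E\zeta(x)^2=w\Big(\frac{x-x_0}h\Big)^2 .$$
Let $\tilde\zeta$ be an independent copy of $\zeta$. Fix a sufficiently small, nonzero, smooth function $\varphi$ with compact support in $(0,1)$, and put $\sigma=\varphi'-\bar\pi(t\varphi'-\varphi)$. The two priors are
$$\begin{aligned}
&1:\quad F_0=t,&&p=\bar\pi(1+a\zeta),&&\bar G=\exp(-t)\{1+\bar\pi\varepsilon v(t\varphi'-\varphi)+b\zeta\sigma\},\\
&2:\quad F_0=t+\varepsilon v\varphi,&&p=\bar\pi(1+a'\zeta),&&\bar G=\exp(-t)\{1+b'\tilde\zeta\sigma\},
\end{aligned}\tag{13}$$
with $F_0=1$ for $t>1$.

We have $\|\zeta\|_s\lesssim r^{-s}$ and $\|v\|_s\lesssim h^{-s}$. Also $\varepsilon h^{-\gamma_1}\le br^{-\gamma_1}\le c$. Hence, for small $c$, these are valid laws in $\mathcal P(\theta_1)$ and $\mathcal P(\theta_2)$ respectively. Their latencies at $x_0$ differ by $\varepsilon\varphi$.

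*One observation.* The law of $(T,\delta)$ given $X=x$ is a linear function of the pair $\big(pf_0\bar G,\ (1-pF_0)\bar G\big)$. By the choice of $\sigma$, under both priors and for $t\le1$,
$$E(pf_0\bar G)=\bar\pi\exp(-t)(1+\varepsilon v\varphi'),\qquad E\{(1-pF_0)\bar G\}=\exp(-t)\{1-\bar\pi(t+\varepsilon v\varphi)\}.\tag{14}$$
The means also agree for $t>1$. One observation therefore has the same mixture law under both priors.

*Several observations.* Let $P_0$ be the law of $(T,\delta)$ for $F_0=t$, $p=\bar\pi$ and $\bar G=\exp(-t)$. The conditional densities relative to $P_0$ lie in $[1/2,2]$. Under the two priors they have the forms
$$1+a\zeta s_1+b\zeta s_2+\mathrm{rem}_1,\qquad1+a'\zeta s_1+b'\tilde\zeta s_2+\mathrm{rem}_2,\tag{15}$$
with the same functions $s_1,s_2$ of $(T,\delta)$. Here $s_2$ is bounded, while $s_1=1$ on $\{\delta=1\}$ and $s_1=O(\pi)$ on $\{\delta=0\}$. The remainders are $O(\varepsilon)$ on $\{\delta=1\}$ and $O(\pi\varepsilon)$ on $\{\delta=0\}$. All of this follows by expanding the subdensities $pf_0\bar G$ and $(1-pF_0)g$. Since $P_0(\delta=1)\le\pi$, the $L^2(P_0)$ norms of $s_1$ and of the remainders are $O(\sqrt\pi)$ and $O(\sqrt\pi\varepsilon)$.

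Fix $k$ covariate values, multiply the corresponding densities (15), and average over the signs. The terms are of three kinds, with norms taken in $L^2(P_0^k)$.

- Terms containing a remainder, or both an $s_1$ and an $s_2$, have total norm at most $C^k\sqrt\pi\varepsilon$.
- Nonconstant terms containing only $s_1$ coincide under the two priors if $a'=a$. Otherwise their total norm is at most $C^k\pi a^2$, because terms with a single factor have mean zero.
- Likewise, nonconstant terms containing only $s_2$ coincide if $b'=b$, and otherwise have total norm at most $C^kb^2$.

Both mixture densities are at least $2^{-k}$. So the squared Hellinger distance for these $k$ observations is at most $C^k$ times the bracket in (12). For $k=1$ it is zero, by (14).

*The whole sample.* Condition on the covariates, whose law is the same under both priors. Observations outside $Q$ have law $P_0$. Join two covariates in $Q$ if their sup distance is at most $2r$. Different connected components involve disjoint sets of signs, so both mixtures factorize over the components. Counting spanning trees, the expected number of components of size $k$ is at most
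$$\binom nk k^{k-2}h^d(4r)^{d(k-1)}\le C^k\,nh^d(nr^d)^{k-1}.$$
The squared Hellinger distance is subadditive over products. Summing over $k\ge2$, with $nr^d\le c$, gives (12). ∎

**Proof of Theorem 1.** *Upper bound.* We can write
$$Z_\xi(t)=\int_0^1\big[1\{s\le T\wedge t\}+N(t)1\{s\le T\}\big]U(X)^\top\xi(s)\,ds .$$
Thus $\hat\Psi_l$ is an integral operator acting on $\xi$. The quantity $\mathcal E_l=\sup_\Xi\|\hat\Psi_l-\Psi_l\|$ is bounded by a constant times the $L^2$ error of its kernel. Apply Lemma 5 to that kernel, with $s\lesssim\pi$, $s'\lesssim1$, $\|\mu\|\lesssim\pi$ and $\|\mu'\|\lesssim1$. This gives
$$E\mathcal E_l^2\lesssim\frac1{n\pi h^d}+\frac1{n^2\pi h^dr_l^d}.\tag{16}$$

By Lemma 6(iii) and the minimizing property of $\hat\xi$,
$$\Delta(\hat\xi)\lesssim\mathcal E_l+\|\Psi_l(\xi^*)\|.$$
Replacing $V_{\xi^*}$ by $V$ in (10) costs $O(h^\beta)$. The resulting expression would vanish if $\Pi_l$ were the identity. For $l'\ge l$, write
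$$\mathrm{Id}-\Pi_l=\sum_{k=l}^{l'-1}D_k+(\mathrm{Id}-\Pi_{l'}).$$
The Cauchy–Schwarz inequality and Lemma 6(i) then yield
$$\Delta(\hat\xi)\lesssim\mathcal E_l+h^\beta+r_{l'}^{\alpha+\gamma}+\sum_{k=l}^{l'-1}a_kb_k,\qquad a_k=\pi^{-1}\|D_k(UpV)\|,\quad b_k=\|D_kV\|.\tag{17}$$
Like Lemma 6, this holds on $\mathcal P(\alpha,\beta',\gamma)$ for any $\beta'\ge\beta$. Taking $l'=l$ proves (5).

Now use (8) with $e\le e^*(\theta)$. The first term in $e^*$ gives $n\pi h^d\varepsilon^2\ge1$. Hence $M_0\pi\varepsilon^2\ge1$ and $M_\ell\pi\varepsilon^2\ge2^{-d}$, so $E\mathcal E_\ell^2\lesssim\varepsilon^2$. The second term gives
$$r_\ell^d<n^{-(2-\kappa)+e(2+d/\beta)}\le\varepsilon^{d/(\alpha+\gamma)}.$$
Therefore $MISE(\hat S^{\beta,e})\lesssim\varepsilon^2$.

*Lower bound.* First compare $P_0$ with the second law in (13), taking $a'=b'=0$, $\varepsilon=ch^\beta$ and $h=(n\pi)^{-1/(2\beta+d)}$. By (15), $H^2\lesssim nh^d\pi\varepsilon^2=c^2$. This gives the first exponent in $e^*$.

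If (4) holds, apply Lemma 7 with $\theta_1=\theta_2=\theta$ and
$$h=n^{-e^*/\beta},\qquad r=n^{-e^*/(\alpha+\gamma)},\qquad a=a'=cr^\alpha,\qquad b=b'=cr^\gamma .$$
Here $nh^d\to\infty$. Also $nr^d\to0$, because $de^*/(\alpha+\gamma)=2-\kappa-e^*(2+d/\beta)>1$. By (12), $H^2\lesssim c^4$, and a small $c$ completes the proof. ∎

**Proof of Theorem 2.** *Necessity.* Theorem 1 gives $e(\theta)\le e^*(\theta)$. Suppose that (7) fails for some pair. Choose $e$ with
$$\Gamma(\theta_1,\theta_2)<e<\min\{e(\theta_1),e(\theta_2)\},$$
and choose $u$ as in (6). Put $h=n^{-e/\beta_2}$ and $r=n^{-u}$. Since $e<(1-\kappa)/(2+d/\beta_2)$, we have $nh^d\to\infty$, and the inequality $\nu<\kappa+2e$ forces $du>1$. Hence $nr^d\to0$.

Choose $A'>A$ and $B'>B$ with $A'+B'=e$. Put $a=n^{-A'}$ and $b=n^{-B'}$. Then $a=o(r^{\alpha_1})$, $b=o(r^{\gamma_1})$, $\varepsilon=n^{-e}$ and $n^\nu\pi\varepsilon^2\to0$.

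If $A'>\alpha_2u$, take $a'=a$. Otherwise $A'>\nu/4-\kappa/2$, so $n^\nu\pi^2a^4\to0$, and we take $a'=0$. In the same way, take $b'=b$ if $B'>\gamma_2u$. Otherwise $n^\nu b^4\to0$, and we take $b'=0$.

Lemma 7 gives $H^2\to0$. Every estimator thus has MISE at least of order $n^{-2e}$ on $\mathcal P(\theta_1)\cup\mathcal P(\theta_2)$. This contradicts attainability.

*Sufficiency for a pair.* We show that the estimator of Steps 1–3 has error at most $\omega^4\varepsilon$ with probability $1-O(\omega^{-2}\log n)$, uniformly over both classes.

Write $\Delta=\Delta(\hat\xi)$ and $\tilde b_l=\|D_lV_{\hat\xi}\|$. Given the first half of the data, $J^p_l$ and $J^G_l$ have means $a_l^2$ and $\tilde b_l^2$. There are $O(\log n)$ levels, and $n\pi h^d\ge\varepsilon^{-2}$. By Lemma 5, (16) and Chebyshev's inequality, with the stated probability we have $\mathcal E_\ell\le\omega\varepsilon$ and, at every level,
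$$|J_l^p-a_l^2|\le\omega(\pi^{-1}M_l^{-1/2}+\varepsilon a_l),\qquad|J_l^G-\tilde b_l^2|\le\omega(M_l^{-1/2}+\varepsilon\tilde b_l).\tag{18}$$
We work on this event.

Suppose first that the law belongs to $\mathcal P(\theta_2)$. Since $e\le e^*(\theta_2)$, (17) with $l'=l=\ell$ gives $\Delta\lesssim\omega\varepsilon$. Lemma 6(i) and (ii) give
$$a_l\lesssim r_l^{\alpha_2}+\varepsilon,\qquad\tilde b_l\lesssim r_l^{\gamma_2}+\omega\varepsilon .$$
By (18), the inequalities (9) hold for large $n$. Thus $\hat S^{\beta_2,e}$ is selected, and its error is $O(\omega\varepsilon)$.

Suppose next that the law belongs to $\mathcal P(\theta_1)$. The error of $\hat S^{\beta_1,e}$ is at most $\omega\varepsilon$ with probability $1-O(\omega^{-2})$. It remains to bound $\Delta$ when (9) holds.

Fix $\ell\le l<\ell'$ and write $r_l=n^{-u}$. Then $M_l=n^\nu$, and $\nu<\kappa+2e$ by (8). Since $e\le\Gamma(\theta_1,\theta_2)$, it follows that
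$$A+B\ge e.\tag{19}$$
From (9) and (18),
$$a_l\lesssim\omega^{3/2}\big(r_l^{\alpha_2}+\pi^{-1/2}M_l^{-1/4}+\varepsilon\big),\qquad\tilde b_l\lesssim\omega^{3/2}\big(r_l^{\gamma_2}+M_l^{-1/4}+\varepsilon\big).$$
Lemma 6(i) gives also $a_l\lesssim r_l^{\alpha_1}+\varepsilon$ and $b_l\lesssim r_l^{\gamma_1}+\varepsilon$. Use Lemma 6(ii) to pass from $\tilde b_l$ to $b_l$, and take the better of the two bounds in each case:
$$a_l\lesssim\omega^{3/2}(n^{-A}+\varepsilon),\qquad b_l\lesssim\omega^{3/2}(n^{-B}+\varepsilon)+(\pi+h^\iota)\Delta .\tag{20}$$
By (19),
$$a_lb_l\lesssim\omega^3\varepsilon+(h^{\alpha_1}+\varepsilon)(\pi+h^\iota)\Delta .$$
Inserting this in (17), with $l=\ell$ and $l'=\ell'$, we obtain
$$\Delta\lesssim\omega^3\varepsilon\log n+(h^{\alpha_1}+\varepsilon)(\pi+h^\iota)(\log n)\,\Delta .$$
If $\alpha_1>0$ or $\kappa>0$, the coefficient of $\Delta$ on the right tends to zero, and that term is absorbed.

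If $\alpha_1=\kappa=0$, then $B=\gamma_1u$ at every level. Indeed, otherwise $B\le\nu/4<e/2$ and $A\le\max(0,\nu/4)<e/2$, contrary to (19). In this case $b_l\lesssim n^{-B}+\varepsilon$ by Lemma 6(i), so (20) holds without the term in $\Delta$.

In all cases $\Delta\lesssim\omega^3\varepsilon\log n$, as required.

*Sufficiency for finite $\Theta$.* Put $\rho_i=\omega^4n^{-e_i}$ and let the law belong to class $i$. For large $n$, with probability at least $1-n^{-\eta}$, every pair estimator involving $i$ satisfies the bound just proved. Then $i$ meets the requirement in Step 4, because for $k\le i$
$$\|\hat S_{ii}-\hat S_{ki}\|_{L^2}\le\rho_i+\rho_k\le2\rho_k .$$
The selected index $j$ is therefore at least $i$, and
$$\|\hat S_{jj}-S_0\|_{L^2}\le\|\hat S_{jj}-\hat S_{ij}\|_{L^2}+\|\hat S_{ij}-S_0\|_{L^2}\le3\rho_i .$$

In Step 5, more than half of the blocks satisfy this bound except with probability $O(1/n)$. When they do, the smallest ball has radius at most $6\rho_i$ and contains one of the accurate estimates. The final error is then at most $9\rho_i$. The loss is bounded by 1 and $e_i<1/2$, so the MISE is $O(n^{-2e_i+8\eta})$.

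*Sufficiency for compact $\Theta$.* Take a finite $\eta$-net $(\theta_i,e_i)$, for the sup distance, inside the graph of $e(\cdot)$. Put
$$\theta_i'=\big((\alpha_i-\eta)_+,\ \beta_i-\eta,\ \gamma_i-\eta\big),\qquad e_i'=e_i-C_1\eta .$$
Points with $e_i'\le0$ can be discarded, since the loss is bounded.

For a large $C_1$ that does not depend on $\eta$, the primed family satisfies the conditions of the theorem. The first condition holds because $e^*$ is locally Lipschitz. For the second, suppose that some $u$ satisfies the inequalities in (6) for a primed pair and its smaller exponent $e'$. Then $u<e'/\gamma_1'$ is bounded. Restoring the unprimed parameters changes $\nu$, $A$ and $B$ by $O(\eta)$. Raising $e'$ by $C_1\eta$ does not increase them. So the inequalities hold for the unprimed pair and its smaller exponent, contrary to (7).

After enlarging $L$ by a constant factor, $\mathcal P(\theta_i')$ contains $\mathcal P(\theta)$ whenever $\theta$ is within $\eta$ of $\theta_i$. The finite case then gives an estimator with MISE at most $n^{-2e(\theta)+C_2\eta}$, uniformly in $\theta$, for $n\ge n(\eta)$. The constant $C_2$ does not depend on $\eta$. Letting $\eta$ tend to zero slowly enough with $n$ completes the proof. ∎

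**Proof of Corollary 3.** For $s>0$, the inequalities $\nu<\kappa+2e$ and $su<e$ have a common solution $u>0$ exactly when $e$ exceeds
$$\Gamma_s=\frac{2-\kappa}{2+d/\beta_2+d/s}.$$
Since $A+B\ge(\alpha_1+\gamma_1)u$, we always have $\Gamma\ge\Gamma_{\alpha_1+\gamma_1}$.

(a) If $\beta_1=\beta_2$, then $\Gamma_{\alpha_1+\gamma_1}\ge e^*(\theta_1)$. If (4) fails at $\theta_1$, it also fails at $(\alpha_1,\beta_2,\gamma_1)$, so
$$\Gamma_{\alpha_1+\gamma_1}\ge(1-\kappa)/(2+d/\beta_2)\ge e^*(\theta_2).$$
In both cases $e^*$ satisfies (7).

(b) Put $e_0=e^*(\theta_0)$ and let $(\theta_1,\theta_2,e)$ be close to $(\theta_0,\theta_0,e_0)$. The inequalities $\nu<\kappa+2e$ and $(\alpha_1+\gamma_1)u<e$ force $u$ to be close to $e_0/(\alpha+\gamma)$ and $\nu$ to be close to $\kappa+2e_0$. At these limiting values,
$$\frac\nu4-\frac\kappa2-\alpha u=\gamma u-\frac\nu4=\frac14\Big\{2e_0\frac{\gamma-\alpha}{\gamma+\alpha}-\kappa\Big\}.$$
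This number has the sign of $\kappa_0-\kappa$. Hence $A+B=su$ for all the relevant $u$, where
$$s=\begin{cases}\max(\alpha_1,\alpha_2)+\gamma_1,&\kappa<\kappa_0,\\ \alpha_1+\max(\gamma_1,\gamma_2),&\kappa>\kappa_0 .\end{cases}$$
Since $\Gamma_s$ is close to $e_0$ and the set in (6) is a half-line, $\Gamma=\Gamma_s$ for all pairs near $\theta_0$.

Let $\kappa<\kappa_0$. On $\Theta^\gamma$ we have $s\ge\alpha_2+\gamma_2$, so $\Gamma\ge e^*(\theta_2)$ and (7) holds. On $\Theta^\alpha$, a pair with $\beta_2<\beta_1$ and $\gamma_1<\gamma_2$ has $\Gamma<\min\{e^*(\theta_1),e^*(\theta_2)\}$. For $\kappa>\kappa_0$, exchange the roles of $\alpha$ and $\gamma$.

Finally, $\kappa_0$ is strictly increasing in $\beta$. Every neighborhood of $\theta_0$ therefore contains a ball around a point that satisfies (4) and $\kappa\ne\kappa_0$. This proves the first assertion in (b).

(c) Suppose that $\nu<2e$ and $(\alpha+\gamma_1)u<e$. Then $A=\alpha u<e/2$ and $B\le\max(\gamma_1u,\nu/4)$, so $A+B<e$. Hence $\Gamma\le\Gamma_{\alpha+\gamma_1}$, and equality follows. ∎

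**Proof of Proposition 4.** Use the two laws in (13) with $v\equiv1$ and $a'=b'=0$. Replace the random field by $\zeta(x)=\zeta_0\{(x-1/2)/r\}$, where $\zeta_0$ is smooth, odd and equal to 1 on $[1,\infty)$. Take $a=cr^\alpha$, $b=cr^\gamma$ and $\varepsilon=ab$. Both laws belong to $\mathcal P(\theta)$.

Given $|X-1/2|$, the sign of $\zeta(X)$ is symmetric. By (14), the two conditional laws of $(T,\delta)$ coincide when $|X-1/2|\ge r$. Elsewhere, by (15), their densities differ by $O(\sqrt\pi\varepsilon)$ in $L^2(P_0)$. For the reduced data, therefore, $H^2\lesssim n\pi r\varepsilon^2$. The choice $r=(n\pi)^{-1/\{2(\alpha+\gamma)+1\}}$ gives the stated bound.

When $\alpha+\gamma<\beta$, both terms in $e^*$ exceed $(1-\kappa)/\{2+1/(\alpha+\gamma)\}$. ∎
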